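\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Exact number of valid corrections to the $\chi^2$ test of
independence in large tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be Pearson's statistic for an $R\times C$ table of fixed size,
computed from $n$ observations whose two attributes are independent, with
probabilities bounded away from zero. The distribution function of $T$ has a
formal expansion in powers of $\frac1n$, which ignores the fact that the
observed frequencies are integers. For $R,C\geq28$ we prove that this
expansion, taken far enough, has error $O(n^{-(R+C)/2+\varepsilon})$
uniformly in the probabilities, and that no continuous approximation has a
better uniform exponent. For these tables the $n^{-J}$ correction is therefore
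valid for all positive probabilities if and only if $2J<R+C$, and the same
exponent gives the worst-case conservativeness of the exact conditional test.
A weaker estimate validates the $\frac1n$ correction for $R,C\geq5$ and the
$\frac1{n^2}$ correction for $R,C\geq6$.
\end{abstract}

\section{Introduction}

Suppose that $n$ independent observations are classified into $R$ rows and
$C$ columns, cell $(i,j)$ having probability $p_ip_j'$, where all $p_i$ and
$p_j'$ are at least some fixed $\delta>0$. Denote the observed frequencies by
$n_{ij}$, and their row and column totals by $r_i$ and $c_j$. Pearson's
statistic is
\[
T=\mathbf X^{\mathrm T}\mathbf X,\qquad
X_{ij}=\frac{n_{ij}-\mu_{ij}}{\sqrt{\mu_{ij}}},\qquad
\mu_{ij}=\frac{r_ic_j}{n}
\]
(we put $T=0$ when a total vanishes). The limiting variance-covariance matrix
of $\mathbf X$ is idempotent, with trace $k=(R-1)(C-1)$. The cumulative
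distribution function (CDF) of $T$ thus tends to $F_k$, the CDF of $\chi^2_k$.

Zhang and Vrbik \cite{ZV} derive a formal $\frac1n$ correction for statistics
of this type, and point to the difficulty of reaching $\frac1{n^2}$ accuracy.
For counts, the difficulty goes beyond computing coefficients. The CDF of $T$
is a step function, and a smooth correction term means something only if it is
larger than the error due to the steps. In the goodness-of-fit test with equal
probabilities there are steps of order $\frac1n$, so that even the first
correction fails to give an $o(\frac1n)$ error, however many categories there
are.

We ask how many corrections are valid in the test of independence. Here the
denominators $\mu_{ij}$ are random, and this changes the answer. We call a
table \emph{large} when
\begin{equation}\label{large}
R,C\geq5\quad\text{and}\quad\frac1{R-4}+\frac1{C-4}\leq\frac1{12},
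\end{equation}
which includes all $R,C\geq28$. For large tables we show that the error due to
discreteness is $O(n^{-(R+C)/2+\varepsilon})$, and that this exponent is
attained at rational probabilities. Each of the $R+C-2$ estimated parameters
thus gains a factor of $n^{-1/2}$. We also obtain a weaker exponent under the
following condition, which is assumed throughout:
\begin{equation}\label{m}
R,C\geq3\quad\text{and}\quad m\equiv(R-2)(C-2)-2\geq4.
\end{equation}

The argument works with the distribution of $T$ given the totals
$(\mathbf r,\mathbf c)$. Put $N=\sqrt n$. An integer vector $\mathbf r$ is
\emph{typical} if $\sum r_i=n$ and $|r_i-np_i|\leq N\log n$ for all $i$, and
similarly for $\mathbf c$. Let $\B$ be the set of typical pairs. We construct
an expansion
\begin{equation}\label{G}
G_J(u\mid\mathbf r,\mathbf c)=F_k(u)+\sum_{j=1}^Jn^{-j}\sum_{\ell=0}^{3j}
\gamma_{j\ell}\Big(\frac{\mathbf r}n,\frac{\mathbf c}n\Big)F_{k+2\ell}(u)
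\end{equation}
and study its error
\[
\Delta_J(\mathbf r,\mathbf c)=\sup_u\big|\Pr(T\leq u\mid\mathbf r,\mathbf c)
-G_J(u\mid\mathbf r,\mathbf c)\big|.
\]
A single unfavourable pair of totals can have an error of order $\frac1n$. Our
main estimate says that all typical pairs \emph{together} contribute hardly
more: for a large table, $J\geq R+C$ and any $\varepsilon>0$,
\begin{equation}\label{main}
\sum_{(\mathbf r,\mathbf c)\in\B}\Delta_J(\mathbf r,\mathbf c)
=O(n^{-1+\varepsilon}).
\end{equation}
Section 2 reduces this to a counting problem, which Section 3 solves. The
resulting theorems, and their relation to earlier work, are given in Section 4.

In what follows $n$ is sufficiently large, and the constants implied by $O$,
$\ll$ and $\asymp$ depend only on $R,C,\delta,J$ and $\varepsilon$. We write
$A\preceq B$ when $A\ll n^\varepsilon B$ for every $\varepsilon>0$. We make
frequent use of the \emph{divisor bound}: a non-zero integer of size
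$n^{O(1)}$ has $\preceq1$ divisors. A quantity is \emph{negligible} if it is
smaller than every power of $\frac1n$. Finally, $\e(x)=\exp(2\pi\mathrm ix)$,
and $\|x\|$ is the distance from $x$ to the nearest integer.

\section{Characteristic function and CDF, given the totals}

Fix $(\mathbf r,\mathbf c)\in\B$ and $J\geq R+C$, and put
\[
\phi(t)=\mathbb E\,[\e(tT)\mid\mathbf r,\mathbf c].
\]
Let $Y_{ij}$ be independent Poisson variables with means $\mu_{ij}\asymp n$.
Given that their totals are $(\mathbf r,\mathbf c)$, they have the conditional
distribution of the $n_{ij}$. By Stirling's formula,
\begin{equation}\label{cond}
\Pr\big(Y\text{ has totals }(\mathbf r,\mathbf c)\big)\asymp N^{-(R+C-1)}.
\end{equation}
Indeed, the grand total equals $n$ with probability $\asymp N^{-1}$, and given
this, the row totals and the column totals are independent multinomial vectors
with means $\mathbf r$ and $\mathbf c$. We also note that the hypergeometric
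variances of the $n_{ij}$ yield
\begin{equation}\label{mean}
\mathbb E\,[T\mid\mathbf r,\mathbf c]=\frac{kn}{n-1}.
\end{equation}

\subsection{Expanding $\phi$}

For an integer $y=\mu+x\sqrt\mu$ with $\mu\asymp n$ and $|x|\leq\log n$,
Stirling's series gives
\begin{equation}\label{stir}
\frac{\mu^y\exp(-\mu)}{y!}=\frac1{\sqrt{2\pi\mu}}
\exp\Big(-\frac{x^2}2+\frac{x^3-3x}{6\sqrt\mu}
-\frac{x^4-3x^2+1}{12\mu}+\cdots\Big),
\end{equation}
where the coefficient of $\mu^{-\nu/2}$ is a polynomial of degree $\nu+2$ with
the parity of $\nu$.

Given the totals, $\mathbf X$ lies in the range of the idempotent matrix
\[
\mathbb V=\Big(\mathbb I-\frac{\sqrt{\mathbf r}\sqrt{\mathbf r}^{\,\mathrm T}}n\Big)
\otimes\Big(\mathbb I-\frac{\sqrt{\mathbf c}\sqrt{\mathbf c}^{\,\mathrm T}}n\Big).
\]
Within this $k$-dimensional space it lies in a translate of a lattice, namely
that of integer tables with zero totals, with entry $(i,j)$ divided by
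$\sqrt{\mu_{ij}}$. This lattice has covolume $\asymp N^{-k}$, and its non-zero
dual vectors have length $\gg N$. By (\ref{cond}) and (\ref{stir}), a point
$\mathbf x$ of the translate with $|\mathbf x|\leq\log n$ has conditional
probability
\[
K_0\exp\Big(-\frac{|\mathbf x|^2}2\Big)
\Big(1+\sum_{\nu=1}^{2J+1}\frac{P_\nu(\mathbf x)}{N^\nu}
+O(n^{-J-1+\varepsilon})\Big).
\]
Here $K_0\asymp N^{-k}$ does not depend on $\mathbf x$. Each $P_\nu$ is a
polynomial of degree at most $3\nu$, with the parity of $\nu$, whose
coefficients are smooth functions of $(\mathbf r/n,\mathbf c/n)$. The region
$|\mathbf x|>\log n$ has negligible mass both for this approximation and, by
(\ref{cond}) and the Poisson tail bound, for the true distribution.

We multiply by $\e(t|\mathbf x|^2)$ and apply Poisson's summation formula. Put
$z=1-4\pi\mathrm it$. Since $\operatorname{Re}(1/z)=|z|^{-2}$, the Fourier
transform of $P_\nu(\mathbf x)\exp(-z|\mathbf x|^2/2)$ at a point $\mathbf w$ is
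\[
\ll(1+|\mathbf w|)^{3\nu}\exp\big(-2\pi^2|\mathbf w|^2/|z|^2\big).
\]
For $|t|\leq N^{1-\varepsilon}$ the non-zero dual vectors therefore contribute
a negligible amount. The zero vector contributes an integral, which vanishes
for odd $\nu$. Hence
\[
\phi(t)=K_1z^{-k/2}\Big(1+\sum_{j=1}^J\frac{\psi_j(1/z)}{n^j}\Big)
+O(n^{-J-1+\varepsilon}),\qquad
\psi_j(y)=\mathbb E\,P_{2j}(\sqrt y\,\mathbf Z),
\]
where $\mathbf Z$ is centred Normal with variance-covariance matrix
$\mathbb V$, and $K_1\asymp1$ does not depend on $t$. Each $\psi_j$ is a
polynomial of degree at most $3j$. Dividing by the same formula at $t=0$, we
get
\begin{equation}\label{low}
\phi(t)=z^{-k/2}\Big(1+\sum_{j=1}^Jn^{-j}\sum_{\ell=0}^{3j}
\gamma_{j\ell}z^{-\ell}\Big)+O(n^{-J-1+\varepsilon})
\qquad(|t|\leq N^{1-\varepsilon}).
\end{equation}
This defines the coefficients in (\ref{G}). They are smooth functions of
$(\mathbf r/n,\mathbf c/n)$, they do not depend on $J$, and
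$\sum_\ell\gamma_{j\ell}=0$. The main term of (\ref{low}) is the
Fourier--Stieltjes transform $\widehat G_J(t)$ of $G_J$.

\subsection{Bounding $\phi$ at high frequencies}

For larger $t$, the size of $\phi$ depends on how close the numbers
\[
\omega_{ij}=\frac{2t}{\mu_{ij}}=\frac{2tn}{r_ic_j}
\]
are to simple fractions. We measure this by the \emph{height} of a cell,
\[
Q_{ij}=\min_{q\geq1}\max\big(q,\;n\|q\omega_{ij}\|\big),
\]
the minimum being over integers. By Dirichlet's approximation theorem,
$1\leq Q_{ij}\leq N$.

A \emph{cross} is the union of a row and a column. Their common cell is its
\emph{centre}, and its other $R+C-2$ cells form its \emph{arms}.

\begin{lemma}\label{weyl}
Take any non-empty family of crosses, and let $f_{ij}$ be the proportion of
them which contain cell $(i,j)$. If all $f_{ij}\leq\frac12$, then
\[
|\phi(t)|\preceq\prod_{i,j}Q_{ij}^{\,f_{ij}-1/2}.
\]
\end{lemma}

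\begin{proof}
Put $S_{ij}(\beta)=\mathbb E\,\e\big(t(Y_{ij}-\mu_{ij})^2/\mu_{ij}+\beta Y_{ij}\big)$.
Dropping the subscripts, we first show that
\begin{equation}\label{S}
\int_0^1|S(\beta)|^2d\beta\ll\frac1N,\qquad
\sup_\beta|S(\beta)|\preceq Q^{-1/2}.
\end{equation}
The probabilities $\pi_y=\Pr(Y=y)$ are $\ll1/N$, so the first bound follows
from Parseval's identity. For the second we use Weyl's differencing:
\[
|S|^2\leq\sum_h\Big|\sum_y\pi_y\pi_{y+h}\,\e(\omega hy)\Big|.
\]
The terms with $|h|>N\log n$ have a negligible sum. The sequence
$\pi_y\pi_{y+h}$ is log-concave in $y$, hence unimodal, with maximum $\ll1/n$
and sum $\ll1/N$. By partial summation, the inner sum is
$\ll n^{-1}\min(N,\|h\omega\|^{-1})$.

Dirichlet's theorem gives coprime integers $a,q$ with $1\leq q\leq n/Q$ and
$|q\omega-a|<Q/n$. The definition of $Q$ then forces $q\geq Q$. Whenever $a,q$
are coprime, $|\omega-a/q|\leq q^{-2}$ and $L,M\geq1$, one has
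\cite[Lemma 2.2]{Va}
\[
\sum_{1\leq h\leq L}\min(M,\|h\omega\|^{-1})\ll\Big(\frac{LM}q+L+q\Big)\log(2Lq).
\]
Thus $|S|^2\preceq1/q+1/N+q/n\ll1/Q$, which proves (\ref{S}).

Fourier inversion and (\ref{cond}) give
\[
|\phi(t)|\ll N^{R+C-1}\int_{[0,1]^{R+C}}\prod_{i,j}
|S_{ij}(\beta_i+\beta_j')|\,d\beta\,d\beta'.
\]
We bound each factor $|S_{ij}|^{1-2f_{ij}}$ by its supremum. What remains,
$\prod|S_{ij}|^{2f_{ij}}$, is the geometric mean over our family of the
products $\prod_{\text{cross}}|S_{ij}|^2$. The $R+C-1$ arguments
$\beta_i+\beta_j'$ belonging to one cross are independent and uniform modulo
$1$. Each of these products therefore has integral $\ll N^{-(R+C-1)}$, and
H\"older's inequality finishes the proof.
\end{proof}

The family of all $RC$ crosses has $f_{ij}=(R+C-1)/(RC)$, so that
\begin{equation}\label{all}
|\phi(t)|\preceq\Big(\prod_{i,j}Q_{ij}\Big)^{-m/(2RC)}.
\end{equation}
For $1\leq t\leq N$ every height is $\gg t$. Indeed, either
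$q\omega_{ij}\leq\frac12$, and then $n\|q\omega_{ij}\|\geq2t$, or else
$q\gg n/t\geq t$. In this range (\ref{all}) gives $|\phi(t)|\preceq t^{-m/2}$.

\subsection{Corresponding CDF}

Since $G_J$ has a bounded derivative, Esseen's smoothing inequality \cite{Es}
states that
\[
\Delta_J\ll\int_0^{L}\frac{|\phi(t)-\widehat G_J(t)|}{t}\,dt+\frac1L
\]
for every $L>0$. We take $L=n^{R+C}$. For $t\leq n^{-J-1}$ the integrand is
bounded, by (\ref{mean}). From there to $N^{1-\varepsilon}$ we use
(\ref{low}). Beyond that point we use
$|\widehat G_J(t)|\ll t^{-k/2}\leq t^{-m/2}$ and, up to $t=N$, the bound on
$\phi$ just obtained. The result is
\begin{equation}\label{red}
\Delta_J(\mathbf r,\mathbf c)\preceq N^{-m/2}+n^{-R-C}
+\int_N^{n^{R+C}}\frac{|\phi(t)|}t\,dt.
\end{equation}

\section{Finding the size of the error}

To sum the last integral over $\B$, we cover its range by intervals $[U,2U]$
with $N\leq U\leq n^{R+C}$, and round each $Q_{ij}$ up to a power of two,
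$H_{ij}\leq2N$. There are $\preceq1$ choices of $U$ and of the array
$(H_{ij})$, so we fix both. Call $(t,\mathbf r,\mathbf c)\in[U,2U]\times\B$
\emph{admissible} if its rounded heights are the given ones, and put
\[
W=\frac1U\sum_{(\mathbf r,\mathbf c)\in\B}
\operatorname{meas}\{t:(t,\mathbf r,\mathbf c)\text{ is admissible}\}.
\]
We have to bound $W\Phi$, where $\Phi$ is the supremum of $|\phi(t)|$ over
admissible triples.

For each admissible triple choose integers $q_{ij}$ and $a_{ij}$ with
\begin{equation}\label{app}
1\leq q_{ij}\leq H_{ij},\qquad
|q_{ij}\omega_{ij}-a_{ij}|\leq\frac{Q_{ij}}n\leq\frac{H_{ij}}n.
\end{equation}
Since $\omega_{ij}\geq2N/n\geq2Q_{ij}/n$, we have
\begin{equation}\label{apos}
1\leq a_{ij}\asymp q_{ij}U/n.
\end{equation}
Once $r_1,c_1,q_{11}$ and $a_{11}$ are given, (\ref{app}) confines $t$ to an
interval of length at most $H_{11}/q_{11}$.

\subsection{A bound for all tables}

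Fix $r_1$ and $c_1$. Summing the lengths of these intervals over $a_{11}$ and
$q_{11}$, we see that $t$ lies in a set of measure $\ll UH_{11}^2/n$. As
$|\B|\preceq N^{R+C-2}$, this gives
\[
W\preceq N^{R+C-4}H_{11}^2.
\]
Now fix $t$ as well. By (\ref{app}), the positive integer $a_{i1}r_i$ is
within $H_{i1}$ of $2tnq_{i1}/c_1$, so it has $\ll H_{i1}^2$ possible values.
By the divisor bound, $r_i$ has $\preceq H_{i1}^2$ values. Likewise $c_j$ has
$\preceq H_{1j}^2$ values. The totals $r_R$ and $c_C$ are determined by the
others, and there are $\preceq n$ pairs $(r_1,c_1)$. Hence
\[
W\preceq H_{11}^2\prod_{i=2}^{R-1}H_{i1}^2\prod_{j=2}^{C-1}H_{1j}^2.
\]
Both bounds hold for every ordering of the rows and columns. Taking geometric
means over the orderings replaces each $H_{ij}$ by the geometric mean $\bar H$
of the whole array. A weighted geometric mean of the two results is
\[
W\preceq N^{R+C-4-s}\bar H^{\,2+2s}\qquad(0\leq s\leq R+C-4).
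\]
By (\ref{all}), $\Phi\preceq\bar H^{-m/2}$. We choose
$s=\min(\frac m4-1,\,R+C-4)$ and get $W\Phi\preceq N^{R+C-4-s}$. The first two
terms of (\ref{red}) are at most $N^{-2-s}$, because $m\geq4$. Therefore
\begin{equation}\label{first}
\sum_{\B}\Delta_J\preceq N^{R+C-2}\,n^{-\theta_0},\qquad
\theta_0=\min\Big(\frac{m+4}8,\;\frac{R+C}2-1\Big).
\end{equation}

At best, this misses (\ref{main}) by a factor of $n$, which is the price of
letting $r_1$ and $c_1$ range freely. To recover that factor we use the
conditions $\sum r_i=\sum c_j=n$, and the cells lying outside the cross.

\subsection{Counting one set of totals}

\begin{lemma}\label{one}
Fix integers $u_i>0$ and $b_i$ of size $n^{O(1)}$, for $2\leq i\leq R$.
Consider the typical vectors $\mathbf r$ for which there are positive integers
$v_i\asymp u_i$ with
\begin{equation}\label{sys}
u_ir_1-v_ir_i=b_i\qquad(2\leq i\leq R).
\end{equation}
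Their number is $\preceq1$ in each of the following cases:
\begin{enumerate}
\item[(a)] the value of $r_1$ is prescribed;
\item[(b)] at most one of the $b_i$ is non-zero;
\item[(c)] $u_i\leq n$ for all $i$.
\end{enumerate}
The same holds for column totals.
\end{lemma}

\begin{proof}
(a) Each $r_i$ divides the positive integer $u_ir_1-b_i$.

\medskip
(b) We may suppose that $b_i=0$ for $2\leq i<R$. For such an $i$, write
$r_i/r_1=w/w'$ in lowest terms. Then $w$ divides $u_i$, so it has $\preceq1$
values. If $w\geq N$, its multiple $r_i$ has $O(\log n)$ possible values. If
$w<N$, then $w'=wr_1/r_i$ has $O(\log n)$ possible values. After $\preceq1$
choices, each of these $r_i$ is thus either a known integer or a known positive
rational multiple of $r_1$.

The condition $\sum r_i=n$ now reads $\Omega r_1+r_R=n'$, where $n'$ is a known
integer and $\Omega\geq1$ is a known fraction with numerator and denominator of
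size $n^{O(1)}$. Eliminating $r_1$ from the last equation of (\ref{sys}) gives
\[
r_R\,(u_R+\Omega v_R)=u_Rn'-\Omega b_R.
\]
The left side is positive. After we clear the denominator of $\Omega$, the
divisor bound leaves $\preceq1$ values of $r_R$. Each of them determines $r_1$,
and hence $\mathbf r$.

\medskip
(c) We use a version of the determinant method \cite{BP}. Fix a small
$\varepsilon>0$, and cover the typical vectors by $O((n^\varepsilon\log n)^R)$
cubes of side $n^{1/2-\varepsilon}$. It is enough to show that each cube
contains $O(1)$ solutions.

Let $(\mathbf r^0,\mathbf v^0)$ be one solution in a cube, and describe every
solution in that cube by
\[
\xi_i=\frac{r_i}{r_i^0}-1,\qquad\eta_i=\frac{v_i}{v_i^0}-1
\qquad(2\leq i\leq R).
\]
Put $\kappa_i=r_i^0/n$, $\lambda_i=nu_i/(v_i^0r_i^0)$ and
$\zeta=\sum_{i\geq2}\kappa_i\xi_i$. The $\kappa_i$ and $\lambda_i$ lie in a
fixed compact subset of $(0,\infty)$. Because $r_1-r_1^0=-n\zeta$, the
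equations (\ref{sys}) become
\[
g_i\equiv\xi_i+\eta_i+\lambda_i\zeta=-\xi_i\eta_i.
\]
We have $|\xi_i|\ll n^{-1/2-\varepsilon}$, and solving for $\eta_i$ shows that
it obeys the same bound. Thus $g_i$ is a \emph{linear} form in $(\xi,\eta)$
which, at every solution in the cube, satisfies
\begin{equation}\label{g}
|g_i|\ll n^{-1-2\varepsilon},\qquad
h_i(\xi)\equiv\xi_i(\xi_i+\lambda_i\zeta)=g_i(1+\xi_i).
\end{equation}

The quadratic forms $h_i$ have no common complex zero other than the origin.
Indeed, at a common zero each $\xi_i$ equals $0$ or $-\lambda_i\zeta$. If $I$
is the set of indices of the second kind, then
$\zeta\,(1+\sum_{I}\kappa_i\lambda_i)=0$, so $\zeta=0$ and $\xi=0$. By the
Nullstellensatz there is a $K\geq1$ such that every form of degree $K+1$ in
$\xi$ can be written as $\sum L_ih_i$, with forms $L_i$ of degree $K-1$. This
says that a certain linear map is onto. That property persists when $K$
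increases and when $(\kappa,\lambda)$ is slightly perturbed. By compactness,
one $K$ serves for all $(\kappa,\lambda)$, and each monomial of degree $K+1$
has such a representation with bounded coefficients.

Now write a monomial in $(\xi,\eta)$ as a polynomial in $(\xi,g)$. Whenever one
of its terms has degree above $K$ in $\xi$, replace a factor of degree $K+1$ by
$\sum L_ig_i(1+\xi_i)$. By (\ref{g}) this does not change the values at the
solutions, and it lowers the degree in $\xi$. Hence, at the solutions, a
monomial of bounded degree equals a combination, with bounded coefficients, of
boundedly many products
\begin{equation}\label{prod}
\xi^\nu g^\rho\qquad\text{with }|\nu|\leq K,
\end{equation}
where $\nu$ and $\rho$ are multi-indices.

Suppose that the cube contains $s$ distinct solutions. Polynomials in
$(\xi,\eta)$ of degree less than $s$ span all functions on these $s$ points.
Going through the monomials in order of increasing degree, keep each one which
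is linearly independent, on these points, of those already kept. This gives a
basis $M_1,\ldots,M_s$, whose degrees add up to some $D\leq s^2$. For every
$d$, no basis of polynomials has more members of degree at most $d$ than this
one. So the degrees of \emph{any} basis add up to at least $D$.

The average degree of $s$ distinct monomials in $2R-2$ variables tends to
infinity with $s$. We can therefore fix $s=O(1)$ in advance so as to guarantee
\begin{equation}\label{D}
(1+2\varepsilon)(D-Ks)\geq D+1.
\end{equation}
Consider the $s\times s$ determinant of the values of the $M_l$ at our points.
It is non-zero. The coordinates $\xi_i$ and $\eta_i$ have the fixed
denominators $r_i^0$ and $v_i^0$, which are $\ll n$ since $u_i\leq n$. Its
absolute value is thus $\gg n^{-D}$.

On the other hand, by multilinearity it is a bounded combination of
determinants formed from $s$ of the products (\ref{prod}). Such a determinant
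vanishes unless these products form a basis. In that case
$\sum(|\nu|+|\rho|)\geq D$, since the $g_i$ are linear, and so
$\sum|\rho|\geq D-Ks$. By (\ref{g}) and (\ref{D}), its absolute value is
$\ll n^{-D-1}$. For large $n$ the two estimates contradict each other, so the
cube contains fewer than $s$ solutions.
\end{proof}

\subsection{Counting both sets of totals}

Let $H_*$ be the fourth largest entry of the array $(H_{ij})$, ties being
counted with multiplicity.

\begin{lemma}\label{two}
Let $\Pi$ be the product of the $H_{ij}$ over the arms of the cross centred at
$(1,1)$. Then
\[
W\preceq n^{-1}H_*^2\,H_{11}^{R+C+1}\,\Pi^4.
\]
The corresponding bound holds for every other cross.
\end{lemma}

\begin{proof}
Write $a=a_{11}$. For $i,j\geq2$ define the integers
\begin{equation}\label{b}
b_i=q_{i1}a\,r_1-q_{11}a_{i1}\,r_i,\qquad
b_j'=q_{1j}a\,c_1-q_{11}a_{1j}\,c_j.
\end{equation}
Since $r_1\omega_{11}=r_i\omega_{i1}$ and $c_1\omega_{11}=c_j\omega_{1j}$, the
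inequalities (\ref{app}) give
\[
|b_i|\leq H_{11}H_{i1},\qquad|b_j'|\leq H_{11}H_{1j}.
\]
Fix $q_{11}$, and then all the $q_{i1},b_i,q_{1j},b_j'$. The latter can be done
in $\ll H_{11}^{R+C-2}\Pi^2$ ways. Put $A=q_{11}U/n$. By (\ref{apos}), $a$ is a
positive integer with $a\asymp A$, so it has $\ll A$ values. We claim that
\begin{equation}\label{claim}
\#\{(a,\mathbf r,\mathbf c)\text{ arising from admissible triples}\}
\preceq A\,H_{11}\Pi^2H_*^2.
\end{equation}
This implies the lemma, because it gives
\[
W\preceq\sum_{q_{11}\leq H_{11}}H_{11}^{R+C-2}\Pi^2\cdot
A\,H_{11}\Pi^2H_*^2\cdot\frac{H_{11}}{q_{11}U}
=n^{-1}H_*^2H_{11}^{R+C+1}\Pi^4.
\]

For a given $a$, the equations (\ref{b}) are two systems of the form
(\ref{sys}). In the first one $u_i=q_{i1}a$ and $v_i=q_{11}a_{i1}$, and
$u_i\asymp v_i$ by (\ref{apos}). If $a\leq n/\Pi$, Lemma \ref{one}(c) applies
to both systems, so these values of $a$ contribute $\preceq A$ to
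(\ref{claim}). From now on we count only those with
\begin{equation}\label{big}
a>n/\Pi,
\end{equation}
and may therefore assume that $A\Pi\gg n$.

\medskip
\emph{There are $\preceq A\Pi$ pairs $(a,\mathbf r)$.} If all $b_i$ vanish,
this follows from Lemma \ref{one}(b). Otherwise pick $b_i\neq0$. The number
$d=\gcd(r_1,r_i)\leq n$ divides $b_i$, so it has $\preceq1$ values. For each of
them there are $\preceq(1+N/d)^2$ pairs $(r_1,r_i)$. Such a pair determines
$u_i\ll A\Pi$ modulo $r_i/d$, which leaves $\ll dA\Pi/n$ values of $u_i$, and
hence of $a$. Now
\[
\Big(1+\frac Nd\Big)^2\frac{dA\Pi}n\ll A\Pi,
\]
and Lemma \ref{one}(a) accounts for the other row totals. In the same way,
there are $\preceq A\Pi$ pairs $(a,\mathbf c)$.

\medskip
If at most one $b_j'$ is non-zero, Lemma \ref{one}(b) shows that each $a$
allows $\preceq1$ vectors $\mathbf c$, and (\ref{claim}) follows. The same is
true with rows and columns exchanged.

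In the remaining case at least four cells $(i,j)$ have $b_ib_j'\neq0$. One of
them has $H_{ij}\leq H_*$, and we fix it. Put
\[
b^*=q_{ij}a_{i1}c_1-q_{i1}a_{ij}c_j,\qquad
E=q_{ij}a_{i1}b_j'-q_{1j}a\,b^*.
\]
As before, $|b^*|\leq H_{i1}H_{ij}$. The terms containing $c_1$ cancel in $E$,
so $c_j$ divides $E$.

\medskip
\emph{Suppose that $E\neq0$.} Choose $(a,\mathbf r)$, which determines $a_{i1}$
through (\ref{b}). Then choose $(q_{ij},b^*)$, in $\ll\Pi H_*^2$ ways. Now $E$
is known, so $c_j$ has $\preceq1$ values. Next,
\[
q_{1j}a\,c_1\equiv b_j'\pmod{c_j}.
\]
The greatest common divisor of $q_{1j}a$ and $c_j$ divides $b_j'\neq0$. So
$c_1$ is determined modulo an integer which is at least
$c_j/|b_j'|\gg N/H_{11}$, and it has $\preceq H_{11}$ values. Lemma
\ref{one}(a) accounts for the rest of $\mathbf c$. The total is
$\preceq A\Pi\cdot\Pi H_*^2\cdot H_{11}$, as required.

\medskip
\emph{Suppose that $E=0$.} Then $a$ divides $q_{ij}b_j'a_{i1}$. Multiplying the
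first equation of (\ref{b}) by $q_{ij}b_j'$, we see that $a$ divides the
non-zero integer $q_{ij}b_ib_j'$. By (\ref{big}),
\[
\frac n\Pi<a\leq H_*H_{11}^2H_{i1}H_{1j}\leq H_*H_{11}^2\Pi.
\]
This case can thus occur only if $N\leq H_{11}\Pi H_*^{1/2}$. We then choose
$(a,\mathbf r)$, let $c_1$ range freely, and apply Lemma \ref{one}(a). The
total is $\preceq A\Pi N$, which is again within the bound (\ref{claim}).
\end{proof}

We can now prove (\ref{main}). Mark four cells carrying the four largest
$H_{ij}$. Select $x=R-4$ rows and $y=C-4$ columns which contain no marked cell,
and take the $xy$ crosses centred at their intersections. Lemma \ref{two}
assigns the exponent $R+C+1=x+y+9$ to the centre of a cross, and the exponent
$4$ to each cell of its arms. Let $w_{ij}$ be the exponent of cell $(i,j)$
averaged over our family, and let $f_{ij}$ be as in Lemma \ref{weyl}.

A cell whose row and column are both selected has
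\[
f_{ij}+w_{ij}=\frac{x+y-1}{xy}+\frac{(x+y+9)+4(x+y-2)}{xy}=\frac6x+\frac6y,
\]
which is at most $\frac12$ by (\ref{large}). For any other cell this sum equals
$5/x$, $5/y$ or $0$, and for the marked cells it is $0$. The geometric mean of
the $xy$ bounds of Lemma \ref{two}, multiplied by the bound of Lemma
\ref{weyl}, gives
\[
W\Phi\preceq\frac{H_*^2}n\prod_{i,j}H_{ij}^{\,f_{ij}+w_{ij}-1/2}
\leq\frac{H_*^2}n\prod_{\text{marked}}H_{ij}^{-1/2}\leq\frac1n.
\]
Large tables have $R,C>16$, and hence $m/2\geq R+C$. The first two terms of
(\ref{red}), summed over $\B$, are therefore also $\preceq1/n$. This proves
(\ref{main}).

\subsection{Averaging over the totals}

Put $\theta=(R+C)/2$ for large tables, and $\theta=\theta_0$ for the others.
The totals fall outside $\B$ with negligible probability, and each pair
$(\mathbf r,\mathbf c)$ has probability $\ll N^{-(R+C-2)}$. So (\ref{main}) and
(\ref{first}) give
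\begin{equation}\label{avg}
\mathbb E\,[\Delta_J\mathbf 1_\B]\ll n^{-J-1}+n^{-\theta+\varepsilon}.
\end{equation}
We derived this for $J\geq R+C$. It follows for every $J\geq0$, because
dropping the terms of (\ref{G}) beyond the $J$th costs $O(n^{-J-1})$.

Next, expand each $\gamma_{j\ell}$ about $(\mathbf p,\mathbf p')$ by Taylor's
formula. The central moments of $(\mathbf r/n,\mathbf c/n)$ are polynomials in
$\frac1n$, and the absolute moments of order $2J+2$ are $O(n^{-J-1})$. Hence,
uniformly in $u$, $\mathbb E\,[G_J\mathbf 1_\B]$ is within $O(n^{-J-1})$ of a
function
\begin{equation}\label{Gbar}
\bar G_J(u)=F_k(u)+\sum_{j=1}^Jn^{-j}\sum_{\ell=0}^{3j}
\bar\gamma_{j\ell}(\mathbf p,\mathbf p')F_{k+2\ell}(u),
\end{equation}
whose coefficients depend on neither $n$ nor $J$, and
$\bar\gamma_{1\ell}=\gamma_{1\ell}$. The right side of (\ref{avg}) thus also
bounds $|\Pr(T\leq u)-\bar G_J(u)|$.

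The \emph{exact conditional test} at level $\alpha$ rejects when the
conditional probability of a value of $T$ at least as large as the observed one
is at most $\alpha$. Denote its unconditional rejection probability by
$\alpha_n$. Given the totals, the test rejects with probability at most
$\alpha$, and falls short of $\alpha$ by no more than the largest atom of $T$.
Since $G_J$ is continuous, that atom is at most $2\Delta_J$. Taking
$J\geq R+C$ in (\ref{avg}), we get $0\leq\alpha-\alpha_n\preceq n^{-\theta}$.

\subsection{Error due to atoms}

Fix rational $\mathbf p$ and $\mathbf p'$, on which the constants may now
depend, and let $n$ run through the multiples of their common denominator. The
event $\mathbf r=n\mathbf p$, $\mathbf c=n\mathbf p'$ has probability
$\asymp N^{-(R+C-2)}$. On this event
\[
T+n=\frac1n\sum_{i,j}\frac{n_{ij}^2}{p_ip_j'},
\]
so $T$ takes $O(n)$ values in $[0,4k]$. By (\ref{mean}) and Markov's
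inequality, this interval has conditional probability at least $\frac12$. One
value of $T$ therefore has conditional probability $\gg1/n$, and unconditional
probability $\gg n^{-(R+C)/2}$. The uniform distance from the CDF of $T$ to any
continuous function is at least half of this jump.

For these totals, the same atom makes the conditional $p$-value skip an
interval of length $\gg1/n$. If $\alpha$ is the midpoint of that interval, the
conditional rejection probability falls short of $\alpha$ by $\gg1/n$. For no
totals does it exceed $\alpha$, so $\alpha-\alpha_n\gg n^{-(R+C)/2}$.

\section{Conclusion}

The preceding sections prove the following two statements.

\begin{theorem}\label{T1}
Fix $R,C\geq3$ with $(R-2)(C-2)\geq6$, an integer $J\geq0$, and
$\delta,\varepsilon>0$. Put $\theta=(R+C)/2$ if (\ref{large}) holds, and
otherwise
\[
\theta=\min\Big(\frac{(R-2)(C-2)+2}8,\;\frac{R+C}2-1\Big).
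\]
Under independence, and uniformly over $p_i,p_j'\geq\delta$, the expansion
(\ref{Gbar}) satisfies
\[
\sup_u\big|\Pr(T\leq u)-\bar G_J(u)\big|
=O\big(n^{-J-1}+n^{-\theta+\varepsilon}\big).
\]
The same bound holds for the mean error $\mathbb E\,[\Delta_J\mathbf 1_\B]$ of
the conditional expansion (\ref{G}). The exact conditional test satisfies
$0\leq\alpha-\alpha_n=O(n^{-\theta+\varepsilon})$, uniformly in
$\alpha\in(0,1)$.
\end{theorem}

\begin{theorem}\label{T2}
Let (\ref{large}) hold, as it does for $R,C\geq28$. Fix positive rational
$\mathbf p,\mathbf p'$ and an integer $J\geq(R+C)/2-1$. As $n\to\infty$ through
the multiples of the common denominator of these probabilities,
\begin{align*}
\sup_u\big|\Pr(T\leq u)-\bar G_J(u)\big|&=n^{-(R+C)/2+o(1)},\\
\sup_\alpha\,(\alpha-\alpha_n)&=n^{-(R+C)/2+o(1)},
\end{align*}
and no sequence of continuous functions approximates the CDF of $T$ uniformly
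with error $o(n^{-(R+C)/2})$.

Consequently, for such a table and any integer $J\geq1$, the error of
$\bar G_J$ is $o(n^{-J})$ for all positive $\mathbf p,\mathbf p'$ if and only
if $2J<R+C$.
\end{theorem}

A $30\times30$ table, for example, admits exactly $29$ corrections. For smaller
tables, Theorem \ref{T1} validates the $\frac1n$ correction when
$(R-2)(C-2)\geq7$, and the $\frac1{n^2}$ correction when $(R-2)(C-2)\geq15$.

The first correction is easy to write down. Put $\sigma=\sum1/p_i$,
$\tau=\sum1/p_j'$, $B_0=(\sigma-R^2)(\tau-C^2)$, and
$B_l=(\sigma-lR+l-1)(\tau-lC+l-1)$ for $l=1,2,3$. Taking Normal moments in
(\ref{stir}), with $(\mathbf r/n,\mathbf c/n)$ replaced by
$(\mathbf p,\mathbf p')$, gives
\[
\psi_1(y)=\frac{B_3}{12}y^3-\frac{B_2}4y^2+\frac{B_1}4y
+\frac{B_0}8y(y-1)^2+\text{const}.
\]
Expanding $\psi_1(y)-\psi_1(1)$ in powers of $y-1$, we obtain
\begin{align*}
\bar G_1=F_k&+\frac k{2n}(F_{k+2}-F_k)
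+\frac{2B_3-2B_2+B_0}{8n}(F_{k+4}-2F_{k+2}+F_k)\\
&+\frac{2B_3+3B_0}{24n}(F_{k+6}-3F_{k+4}+3F_{k+2}-F_k).
\end{align*}
This has the three-term form proposed in \cite{ZV}, with no shift of $T$.

Formal $\frac1n$ corrections can be found in \cite{DV} for the goodness-of-fit
test, and in Taneichi and Sekiya \cite{TS} for the test of independence. The
closest rigorous results concern a fixed quadratic form, as in the
goodness-of-fit test. Esseen \cite{Es} obtained the error $O(n^{-k/(k+1)})$,
and Yarnold \cite{Ya} identified the lattice term of the expansion. The optimal
$O(\frac1n)$ is due to Bentkus and G\"otze \cite{BG} for $k\geq9$, and to
G\"otze with Ulyanov and with Zaitsev for $k\geq5$; see \cite{GZ} and the
review in \cite{PU}. The idea that the non-linearity of a statistic can replace
Cram\'er's condition, by way of Weyl-type differencing, goes back to G\"otze's
work on von Mises functionals \cite{Go}. For two rows, Lemma \ref{one}(c) is
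the known bound on divisors in a short interval which underlies Coppersmith's
factoring method \cite{Co}. We know of no earlier determination of the order at
which the expansion of the independence statistic breaks down.

We close with the limits of the result. It is asymptotic in $n$ for a table of
fixed size, and we have not made its constants explicit. Condition
(\ref{large}) comes from the exponents in Lemma \ref{two}, and we do not expect
it to be the weakest possible. For tables which violate it, the lower bound of
Section 3.5 still holds, but we do not claim that the exponent of Theorem
\ref{T1} is sharp.

\end{document}
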